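# The Price of Finding Informative Sources for Transfer Minimum-Norm Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer MNI fine-tunes a pre-trained model by moving it to the nearest interpolator of the target data. Kim, Kim and Park introduced this method together with an ensemble of its *informative* instances, and left open whether informative sources can be detected consistently. We determine the limits of both detection and ensembling for every Gaussian target covariance. Both are governed by an effective sample size $N$, which is close to the target sample size $n$ under benign overfitting but can stay bounded as $n\to\infty$. The minimax probability of misjudging a source that changes the prediction error by a factor $e^\gamma$ is of order $e^{-\Theta(N\gamma^2)}$ for small $\gamma$. With $Q$ sources and $\log Q\lesssim N$, the smallest ratio to the error of the best Transfer MNI that any estimator can guarantee is $1+\Theta(\log(Q+1)/N)$. A tuning-free interpolating ensemble attains this ratio, whereas the original ensemble can lose a factor $(1+\sqrt Q)^2/4$. The proofs use an exact formula relating an interpolator's prediction error to its dual coefficients.

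## 1 Introduction

The minimum-$\ell_2$-norm interpolator (MNI) can predict well while fitting noisy data exactly [2]. Kim, Kim and Park [1] showed that it can also benefit from other datasets. Their **Transfer MNI (TM)** interpolates the target data as close as possible to a pre-trained source model. Their **Informative-Weighted Transfer MNI (WTM)** screens sources by cross-validation (CV) and averages the remaining TM estimates with inverse-loss weights. They support WTM by experiments and pose the consistency of its screening step as an open problem.

Comparing these estimates is an unusual statistical task. They all fit the target data exactly, and they differ only in the null space of the target design. Holding out data makes their differences visible, but it also changes the estimates being compared. This leads to the question:

> *How accurately can any procedure tell which transfer interpolator is best, and how closely can it match that interpolator's prediction error?*

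**Related work.** Tian and Feng [3] proved consistency of source detection for sparse regularized models, and Obst et al. [4] proposed a test for the gain from fine-tuning. Recent work analyzes transfer from several overparameterized models [5] and scaling laws for ridge fine-tuning [6]. Lower bounds on adaptation to unknown source quality appear in [7, 8]. Their benchmarks are oracle minimax rates, whereas ours is the error of the best fitted interpolator.

For $Q$ fixed predictors, the optimal aggregation remainder is of order $\log Q/n$ [9]. Selecting one predictor is suboptimal [10], and Q-aggregation is optimal [11, 12]. Extensions to affine estimators fitted on the same data [13, 14] use the in-sample loss, under which all interpolators coincide.

Our upper bounds apply Q-aggregation to the generalized cross-validation (GCV) statistic, and neither ingredient is new. GCV and the risk of ridge regression have been analyzed asymptotically and non-asymptotically [15–18], under conditions on the spectrum or the effective regularization. To our knowledge, those results do not give the logarithm-free $N^{-1/2}$ accuracy for all spectra that we need. The ratio $n/N$ is the known *overfitting coefficient* [19]. The Bernoulli sum in Lemma 1 also occurs as the sample size of the surrogate design in [20]. Our lower bounds use soft covering [22] and an independence argument related to one for CV in least squares [21].

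**Summary of contributions.**

- We find the minimax error exponent of source detection, up to constants, for every covariance (Theorem 1). Without a margin, no procedure has the uniform consistency asked about in [1].
- We prove that every estimator can lose a factor $1+c\min\{1,\log(Q+1)/N\}$ to the best TM estimate (Theorem 2). The classical rate $\log Q/n$ is therefore unattainable in general.
- We attain this bound by an interpolating ensemble that uses no sample splitting and no knowledge of the covariance or noise level (Theorem 3). WTM can lose a factor of order $Q$ even when its screening is correct (Proposition 1).

**Notation.** For positive semi-definite $A$, write $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=u^\top Au$, and let $\mu_j(A)$ be the $j$-th largest eigenvalue. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\wedge b=\min(a,b)$.

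## 2 Preliminaries

**Task setup.** The target data satisfy $y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$ and $n<p$. We are given pre-trained vectors $v_1,\dots,v_Q$ and set $v_0=0$. With $K=XX^\top$, define
$$
a_q=K^{-1}(y-Xv_q),\qquad \hat\beta_q=v_q+X^\top a_q .
$$
Then $\hat\beta_0$ is the target-only MNI, and $\hat\beta_q$ is the TM estimate for source $q$. The prediction error of a fitted vector $b$ is
$$
L(b)=\sigma^2+\|b-\beta\|_\Sigma^2,\qquad L_q=L(\hat\beta_q).
$$

**Assumption 1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.

**Distribution shift.** We allow arbitrary model and covariate shift. The source data are independent of the target data, so we condition on them and treat the $v_q$ as fixed. A *procedure* is a possibly randomized function of $(X,y,v_1,\dots,v_Q)$. In the lower bounds it may also know $\Sigma$ and $\sigma$.

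**Effective sample size.** For $r>0$, let $\pi_j(r)=\lambda_j/(\lambda_j+r)$.

**Definition 1.** Let $\kappa>0$ solve $\sum_j\pi_j(\kappa)=n$. The effective sample size is
$$
N=\sum_j\pi_j(\kappa)\big(1-\pi_j(\kappa)\big)=n-\sum_j\pi_j(\kappa)^2 .
$$

Directions that the MNI learns almost fully, or hardly at all, each contribute little to $N$.

## 3 Single-Source Detection

We first relate the unobserved error $L_q$ to the observed vector $a_q$. Work in an eigenbasis of $\Sigma$, set $\lambda_{p+1}=0$, and let
$$
\theta_q=\big(\Sigma^{1/2}(\beta-v_q),\ \sigma\big)\in\mathbb R^{p+1}.
$$
Let $\Xi_r=\sum_{j=1}^{p+1}\xi_j$, where the $\xi_j\sim\mathrm{Bernoulli}(\pi_j(r))$ are independent. Thus $\Xi_\kappa$ has mean $n$ and variance $N$.

**Lemma 1.** Let Assumption 1 hold and $\theta=\theta_q\neq0$. Let $\chi^2$ be an independent chi-squared variable with $n+1$ degrees of freedom, and put $T=\chi\|a_q\|/\sqrt{L_q}$. For every $r>0$,
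$$
\mathbb P(T>1/r)=\sum_{j=1}^{p+1}\omega_j\,\mathbb P(\Xi_r-\xi_j\le n-1),
$$
where the weights $\omega_j\propto(\theta)_j^2(1-\pi_j(r))^2$ sum to one. In particular,
$$
\mathbb P(T>1/r)\le\mathbb P(\Xi_r\le n),\qquad \mathbb P(T\le1/r)\le\mathbb P(\Xi_r\ge n).\tag{1}
$$

The bounds (1) do not depend on $\beta$, $v_q$ or $\sigma$. They imply that $\|a_q\|^2$ is proportional to $L_q$ up to a relative error of order $N^{-1/2}$, with the same factor for every source.

### 3.1 Minimax Detection Error

Let $Q=1$. A detector outputs $\hat q=1$ if it declares the source informative and $\hat q=0$ otherwise. The minimax error at margin $\gamma\ge0$ is
$$
\mathcal E(\gamma)=\inf_{\hat q}\ \sup_{\beta,v_1}\ \mathbb P\big(L_{\hat q}>e^\gamma(L_0\wedge L_1)\big).
$$

**Theorem 1.** Under Assumption 1, $\mathcal E(0)\ge1/2$. Moreover, if $n\ge C$ and $0<\gamma\le c$, then
$$
c\,e^{-CN\gamma^2}\ \le\ \mathcal E(\gamma)\ \le\ 8e^{-N\gamma^2/216}.
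$$
The upper bound holds for the detector $\hat q=\arg\min_q\|a_q\|$.

**Corollary 1.** Along any sequence of problems with $n\to\infty$ and $\gamma\le c$, uniformly consistent detection is possible if and only if $N\gamma^2\to\infty$.

**Remark 1 (The setting of [1]).** Our lower bounds remain valid when the $v_q$ are MNIs of source datasets satisfying Assumption 1 of [1] and the procedure sees those datasets. The oracle set in [1] compares risks averaged over the training noise, and the lower bounds of Theorem 1 hold for that definition too. Appendix B.5 proves both claims. Our upper bounds concern the errors $L_q$ of the estimates actually fitted.

### 3.2 Small Excess Risks

Under benign overfitting, the excess risks $E_q=L_q-\sigma^2$ may be much smaller than $\sigma^2$. The same detector then resolves smaller differences.

**Remark 2.** For $0<\epsilon\le1$, with probability at least $1-Ce^{-cN\epsilon^2}$, the detector is correct whenever
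$$
|E_1-E_0|>2\epsilon\sqrt{(E_0+E_1)(L_0+L_1)}.
$$
If $N\to\infty$, it therefore detects a constant-factor change in excess risk as soon as $E_0+E_1\gg\sigma^2/N$.

## 4 Multi-Source Ensembles

### 4.1 A Lower Bound for All Estimators

By Theorem 1, a rule that selects one candidate can lose a factor $1+c/\sqrt{N+1}$, even with a single source. The next bound applies to every estimator, whether or not it interpolates or combines TM estimates.

**Theorem 2.** Let Assumption 1 hold, $n\ge C$ and $Q\ge1$. For every procedure with output $\hat b\in\mathbb R^p$, there are $\beta,v_1,\dots,v_Q$ such that, with probability at least $1/20$,
$$
L(\hat b)>\Big[1+c\Big(1\wedge\frac{\log(Q+1)}N\Big)\Big]\min_{0\le q\le Q}L_q .
$$

Two mechanisms produce this bound. When $N\asymp n$, the data cannot identify a good source hidden among nearby alternatives. When $N\ll n$, half of the error lies in $O(N+1)$ null-space directions. The best source gains by its chance alignment with $\beta$ in those directions, and the data do not reveal that alignment.

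### 4.2 An Optimal Ensemble

Let $\hat w$ minimize
$$
\Big\|\sum_{q=0}^Qw_qa_q\Big\|^2+\sum_{q=0}^Qw_q\|a_q\|^2\tag{2}
$$
over probability vectors $w$, and set $\hat\beta_{\rm ens}=\sum_q\hat w_q\hat\beta_q$. This is a convex quadratic program, and its output interpolates the target data.

**Theorem 3.** Let Assumption 1 hold, $\delta\in(0,1)$ and $\log((Q+1)/\delta)\le cN$. For all $\beta,v_1,\dots,v_Q$, with probability at least $1-\delta$,
$$
L(\hat\beta_{\rm ens})\le\Big[1+C\,\frac{\log((Q+1)/\delta)}N\Big]\min_{0\le q\le Q}L_q .
$$

Theorems 2 and 3 match up to constants whenever $\log(Q+1)\le cN$.

### 4.3 Inverse-Loss Weights

WTM keeps each source whose CV loss exceeds the target-only CV loss by at most a positive threshold. It then weights the retained TM estimates by the reciprocals of their CV losses.

**Proposition 1.** Let Assumption 1 hold with $\sigma=0$, and let $\beta\ne0$. There are $v_1,\dots,v_Q$ such that, almost surely, every source is informative, WTM retains every source, and
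$$
L(\hat\beta_{\rm WTM})=\frac{(1+\sqrt Q)^2}4\min_qL_q .
$$

This holds for every covariance, sample size and number of folds. Correct screening alone therefore does not make WTM competitive with the best single source.

## 5 Examples

**Benign covariates.** Let $R_k=(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j^2$. Since $\pi_j(\kappa)$ is non-increasing in $j$ and $\pi_j(\kappa)/\lambda_j$ is non-decreasing, the normalized vector $(\pi_j(\kappa))_{j>k}$ is majorized by the normalized vector $(\lambda_j)_{j>k}$. Hence $\sum_{j>k}\pi_j(\kappa)^2\le n^2/R_k$, and
$$
1-\frac Nn\le\frac kn+\frac n{R_k}\qquad\text{for all }k<p .
$$
At $k=k_0^*$, the right side is the quantity $\Upsilon_0$ of [1]. Benign covariances therefore have $N/n\to1$. The detection margin is of order $n^{-1/2}$, and the price of ensembling is of order $\log(Q+1)/n$.

**Isotropic covariates.** Here $N=n(p-n)/p$. If $p-n\ll n$, the price is of order $1\wedge\log(Q+1)/(p-n)$. In this range, more target samples make source comparison harder.

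**Spiked covariates.** Let $k<n$ eigenvalues tend to infinity while the others equal one. Then $N\to(n-k)(p-n)/(p-k)$. For $p\gg n$, each strong spike uses up about one sample.

**Geometric decay.** For $\lambda_j=e^{-j}$, we have $N\le\sum_j\min(\lambda_j/\kappa,\kappa/\lambda_j)<4$. However large $n$ is, every estimator can lose a constant factor to the best TM estimate, even with one source.

## 6 Conclusion and Future Work

The cost of not knowing which source is best is determined by $N$. For a fixed number of sources, detection has relative resolution $N^{-1/2}$, while an ensemble matches the best source to relative accuracy $N^{-1}$.

**Non-Gaussian data.** Lemma 1 uses Gaussian designs and noise. We have not proved the upper bounds for the sub-Gaussian designs of [1].

**Restricted signals and very many sources.** Our hard instances have signal that is large relative to the noise, and the rates may improve under a norm constraint on $\beta$. For $\log Q\gg N$, we prove only a constant-factor lower bound.

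## References

[1] Y. Kim, I. Kim, S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. NeurIPS, 2025. arXiv:2510.15337.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] Y. Tian, Y. Feng. Transfer learning under high-dimensional generalized linear models. *JASA*, 2023.

[4] D. Obst et al. Transfer learning for linear regression: a statistical test of gain. arXiv:2102.09504.

[5] D. Boharon, Y. Dar. Transfer learning of linear regression with multiple pretrained models. arXiv:2602.16531.

[6] Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.

[7] A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[8] S. Hanneke, M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.

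[9] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[10] A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 2008.

[11] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.

[12] G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.

[13] P. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.

[14] J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[15] P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. AISTATS, 2021.

[16] A. Wei, W. Hu, J. Steinhardt. More than a toy: random matrix models predict how real-world neural representations generalize. ICML, 2022.

[17] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

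[18] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[19] L. Zhou, J. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. ICLR, 2024.

[20] M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. NeurIPS, 2020.

[21] S. Bates, T. Hastie, R. Tibshirani. Cross-validation: what does it estimate and how well does it do it? *JASA*, 2024.

[22] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[23] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[24] L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation*. Springer, 1998.

## A Preliminary Lemmas

Throughout the appendix, let
$$
H=X^\top K^{-1}X,\qquad \Pi=(I-H)\Sigma(I-H),\qquad \tau=\operatorname{Tr}\Pi,\qquad \nu=\operatorname{Tr}K^{-1}.
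$$

**Lemma 2 (Quadratic forms).** Let $Y=g^\top Ag$, where $g$ is standard Gaussian and $A\ne0$ is positive semi-definite. Then $\mathbb EY^2\le3(\mathbb EY)^2$ and $\mathbb EY^{-1}\le3/\sum_{j\ge3}\mu_j(A)$. Also,
$$
\mathbb P(Y>100\,\mathbb EY)\le0.01,\qquad \mathbb P(Y<\mathbb EY/100)\le0.17 .
$$

*Proof.* The first claim follows from $\operatorname{Var}Y=2\operatorname{Tr}A^2$. Grouping eigenvalues in threes gives $Y\ge\sum_k\mu_{3k}Y_k$ with $Y_k\sim\chi^2_3$. Jensen's inequality and $\mathbb EY_k^{-1}=1$ give the second claim. The upper tail is Markov's inequality. For the lower tail, use $\mathbb Ee^{-sY/\mathbb EY}\le(1+2s)^{-1/2}$ with $s=50$. ∎

**Lemma 3 ([23], proof of Theorem 10.5).** If $X$ has $n'\le p$ i.i.d. $\mathcal N(0,\Sigma)$ rows and $2\le k\le n'-2$, then
$$
\mathbb E\tau\le\frac{n'-1}{n'-k-1}\sum_{j>k}\lambda_j .
$$

**Lemma 4 (Soft covering).** Let $(d,Y)$ be jointly Gaussian with $\operatorname{Cov}(Y\mid d)$ nonsingular, and put $\Gamma=\det\operatorname{Cov}(Y)/\det\operatorname{Cov}(Y\mid d)$. Draw independent copies $d_1,\dots,d_M$ of $d$ and a uniform index $J$, then draw $Y$ conditionally on $d=d_J$. The $\chi^2$-divergence of the law of $((d_i)_i,Y)$ from the product of its marginals is $(\Gamma-1)/M$.

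*Proof.* The likelihood ratio is $M^{-1}\sum_i\rho(d_i,Y)$, where $\rho$ is the ratio for one pair. Under the product law and given $Y$, the summands are independent with mean one. In canonical coordinates with correlations $r_j$, a Gaussian integral gives $\mathbb E\rho^2=\prod_j(1-r_j^2)^{-1}=\Gamma$. ∎

## B Proofs

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p,0)$ and $Z=(X\Sigma^{-1/2},\varepsilon/\sigma)$. If $\sigma=0$, use an independent Gaussian last column. Then $Z$ is standard Gaussian and $K=Z\Lambda Z^\top$. Define
$$
a(\theta)=K^{-1}Z\theta,\qquad \mathsf L(\theta)=\|\theta-\Lambda Z^\top a(\theta)\|^2,\qquad \widehat{\mathsf L}(\theta)=(n+1)\kappa^2\|a(\theta)\|^2 .
$$
We have $a(\theta_q)=a_q$, and $\mathsf L(\sum_qw_q\theta_q)=L(\sum_qw_q\hat\beta_q)$ whenever $\sum_qw_q=1$. The associated bilinear forms are written $\mathsf L(\cdot,\cdot)$ and $\widehat{\mathsf L}(\cdot,\cdot)$.

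### B.1 Proof of Lemma 1

**Reduction to one Gaussian vector.** For $z\in\mathbb R^{p+1}$, put
$$
\alpha=\frac{z^\top\Lambda z}{z^\top\theta},\qquad h=h(z)=\alpha\theta-\Lambda z,
$$
so that $h\perp z$. We work on the open set of full measure where $z^\top\theta$, $\Lambda z$ and $h$ are nonzero.

The map $V(u)=Z\,h(Z^\top u)$ is a tangent vector field on the unit sphere of $\mathbb R^n$. The equation $V(u)=0$ reads $u=\alpha\,a(\theta)$. Since $n<p$, both $a(\theta)$ and $\mathsf L(\theta)$ are almost surely nonzero. Hence $V$ has exactly the two zeros $\pm a/\|a\|$, at which
$$
|\alpha|=1/\|a\|,\qquad \|h\|=\sqrt{\mathsf L}/\|a\| .
$$

Take $u$ to be the first coordinate vector. Then $z$ is the first row of $Z$ and $V=Z'h(z)$, where $Z'$ contains the other rows. In particular, $V$ is a submersion in $Z$. The coarea formula, applied to both projections of $\{(Z,u):V(u)=0\}$, gives the Kac–Rice identity (see [24, Chapter 13]): for $\varphi\ge0$,
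$$
\mathbb E\sum_{V(u)=0}\varphi=\int\mathbb E_z\Big[f_{V(u)\mid z}(0)\ \mathbb E\big(\varphi\,|\det DV(u)|\ \big|\ z,V(u)=0\big)\Big]du .
$$
For $\varphi=\varphi(\|h\|,|\alpha|)$, the integrand does not depend on $u$, by rotation invariance. The conditional density is $f_{V\mid z}(0)=(2\pi\|h\|^2)^{-(n-1)/2}$.

The derivative is $DV=Z'(Dh)Z'^\top$, where
$$
Dh=\frac{\theta(2\Lambda z-\alpha\theta)^\top}{z^\top\theta}-\Lambda .
$$
Given $V=0$, the rows of $Z'$ are standard Gaussian in $h^\perp$. On that space, $\alpha\theta$ and $\Lambda z$ define the same linear functional. Therefore $DV=-Z'BZ'^\top$, where $B$ is the compression to $h^\perp$ of the positive semi-definite matrix
$$
\Lambda'=\Lambda-\frac{\Lambda zz^\top\Lambda}{z^\top\Lambda z}.
$$
By Cauchy–Binet, the conditional mean of $|\det DV|$ is $(n-1)!\,e_{n-1}(B)$, where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. Multiplying by half the sphere's area and using the duplication formula for the gamma function gives
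$$
\mathbb E\varphi\Big(\frac{\sqrt{\mathsf L}}{\|a\|},\frac1{\|a\|}\Big)=2^{\frac{n-1}2}\Gamma\big(\tfrac{n+1}2\big)\,\mathbb E_z\big[\varphi(\|h\|,|\alpha|)\,\|h\|^{1-n}e_{n-1}(B)\big].
$$
The prefactor is the normalizing constant of the density of $\chi$, which is proportional to $\chi^ne^{-\chi^2/2}$. Substituting $\chi=t\|h\|$ yields
$$
\mathbb E\varphi\Big(T,\frac\chi{\sqrt{\mathsf L}}\Big)=\int_0^\infty\mathbb E_z\big[\varphi(t,|\alpha_t|)\,\|h_t\|^2e^{-\|h_t\|^2/2}e_{n-1}(B_t)\big]\frac{dt}t .\tag{3}
$$
The subscript $t$ means that $\Lambda$ is replaced by $t\Lambda$. We now make this replacement and drop the subscript.

**A determinant identity.** For $0<x\le1$, let
$$
R=(I+\Lambda)^{-1},\qquad S=(I+x\Lambda)^{-1},\qquad g=z-h,\qquad b=\Lambda z .
$$
Abbreviate $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_S$ and $[A]=\theta^\top A\theta$. The identity $xSb=(I-S)z$ gives $z^\top b-x\langle b,b\rangle=\langle z,b\rangle$ and $x\langle b,h\rangle=-\langle z,h\rangle$. The rank-one update formulas then give
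$$
\|h\|^2\det(I+xB)=\det(I+x\Lambda')\,h^\top(I+x\Lambda')^{-1}h=\frac{\langle h,h\rangle\langle b,z\rangle-\langle b,h\rangle\langle z,h\rangle}{(\det S)\,z^\top b}.
$$
Substituting $b=\alpha\theta-h$ and $z=g+h$, we obtain
$$
\|h\|^2\det(I+xB)=\frac G{(\det S)\,z^\top\theta},\qquad G=\langle h,h\rangle\langle\theta,g\rangle-\langle\theta,h\rangle\langle g,h\rangle .
$$

**Change of variables.** Given $g$, we have $z=R(g+\alpha\theta)$ and $h=\alpha R\theta-(I-R)g$. The condition $z^\top h=0$ becomes $F(\alpha)=F_2\alpha^2+F_1\alpha+F_0=0$, with
$$
F_2=[R^2],\qquad F_1=\theta^\top R(2R-I)g,\qquad F_0=-g^\top R(I-R)g .
$$
For almost every $g$ there are two roots $\alpha_-<0<\alpha_+$, so $z\mapsto g$ is two-to-one.

We have $\theta^\top\nabla_gF=F'(\alpha)-z^\top\theta$. Implicit differentiation shows that each inverse branch has Jacobian
$$
(\det R)(1+\theta^\top\nabla_g\alpha)=(\det R)\,\frac{z^\top\theta}{F'(\alpha)}.
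$$
This is positive, because both $z^\top\theta$ and $F'(\alpha)$ have the sign of $\alpha$. Since $\|g\|^2=\|z\|^2+\|h\|^2$,
$$
\mathbb E_z\big[\varphi(|\alpha|)\|h\|^2e^{-\|h\|^2/2}\det(I+xB)\big]=\frac{\det R}{\det S}\ \mathbb E_g\sum_\pm\varphi(|\alpha_\pm|)\frac{G(\alpha_\pm)}{F'(\alpha_\pm)} .\tag{4}
$$
Here $g$ is standard Gaussian, and both ratios $G/F'$ are nonnegative.

**Evaluation.** As a polynomial in $\alpha$, we have $G=G_2\alpha^2+G_1\alpha+G_0$. With $\tilde g=(I-R)g$,
$$
\begin{aligned}
G_2&=[R^2S]\langle\theta,g\rangle-[RS]\langle R\theta,g\rangle,\\
G_1&=[RS]\langle\tilde g,g\rangle+\langle\theta,\tilde g\rangle\langle R\theta,g\rangle-2\langle R\theta,\tilde g\rangle\langle\theta,g\rangle .
\end{aligned}
$$
The sum over the two roots is the quadratic form in $g$
$$
W=\sum_\pm\frac{G(\alpha_\pm)}{F'(\alpha_\pm)}=\frac{G_1}{F_2}-\frac{G_2F_1}{F_2^2}.
$$
Taking Gaussian second moments gives
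$$
\mathbb EW=\frac{[RS]\operatorname{Tr}(S(I-R))-[RS^2(I-R)]}{[R^2]}+2\,\frac{[RS][R^3S]-[R^2S]^2}{[R^2]^2}.\tag{5}
$$
Using $(1-x)S(I-R)=S-R$, this becomes
$$
(1-x)[R^2]\,\mathbb EW=[RS]\operatorname{Tr}(S-R)-[RS^2]-[R^2S]+2\frac{[RS][R^3]}{[R^2]} .
$$
Now $t\partial_tR=R^2-R$ and $t\partial_tS=S^2-S$. Direct differentiation shows that, for $x<1$,
$$
\frac{\det R}{\det S}\,\mathbb EW=-t\,\partial_t\Big\{\frac1{1-x}\frac{\det R}{\det S}\frac{[RS]}{[R^2]}\Big\}.
$$
With $r=1/t$, the expression in braces equals $(1-x)^{-1}\sum_j\omega_j\,\mathbb Ex^{\Xi_r-\xi_j}$. Its coefficient of $x^{n-1}$ is
$$
\Psi(t)=\sum_j\omega_j\,\mathbb P(\Xi_r-\xi_j\le n-1).
$$
Since $\det(I+xB)=\sum_kx^ke_k(B)$, equations (3) and (4) show that $T$ has density $-\Psi'$. Finally $\Psi(0+)=1$, which proves the formula. The bounds (1) follow from $0\le\xi_j\le1$. ∎

### B.2 Concentration of the Dual Coefficients

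**Lemma 5.** (i) For $\theta\ne0$ and $0<s\le1$,
$$
\mathbb P\big(|\log(\widehat{\mathsf L}(\theta)/\mathsf L(\theta))|>s\big)\le4e^{-Ns^2/54}.
$$
(ii) Fix a subspace of dimension at most three and $0<\epsilon\le1$. With probability at least $1-Ce^{-cN\epsilon^2}$, all $\theta,\theta'$ in that subspace satisfy
$$
|\widehat{\mathsf L}(\theta,\theta')-\mathsf L(\theta,\theta')|\le\epsilon\sqrt{\mathsf L(\theta)\mathsf L(\theta')}.
$$

*Proof.* (i) Let $\psi(s)=\log\mathbb Ee^{s\Xi_\kappa}$. The law of $\Xi_{\kappa e^{-s}}$ is the exponential tilt of that of $\Xi_\kappa$ by $s$. We have $\psi'(0)=n$ and $e^{-|s|}N\le\psi''(s)\le e^{|s|}N$. Hence $\psi(s)-ns\ge Ns^2/3$ for $|s|\le1$. Changing measure gives, for $0<s\le1$,
$$
\mathbb P(\Xi_{\kappa e^{-s}}\le n)\le e^{-Ns^2/3},\qquad \mathbb P(\Xi_{\kappa e^{s}}\ge n)\le e^{-Ns^2/3}.\tag{6}
$$
By (1), $\mathbb P(|\log\kappa T|>s)\le2e^{-Ns^2/3}$. Chernoff's bound gives
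$$
\mathbb P\Big(\Big|\log\frac{\chi^2}{n+1}\Big|>s\Big)\le2e^{-(n+1)s^2/6}.
$$
Apply both bounds at $s/3$, using $N\le n$ and $\log(\widehat{\mathsf L}/\mathsf L)=2\log\kappa T-\log(\chi^2/(n+1))$.

(ii) We first compare $\mathsf L$ with the deterministic positive definite form
$$
\ell(\theta)=\frac nN\sum_j(\theta)_j^2(1-\pi_j(\kappa))^2 .
$$
Fix $\theta\ne0$ and $t$ with $|\log\kappa t|\le1$. In the notation of B.1, $N_t:=\operatorname{Tr}R(I-R)$ is within a factor $e$ of $N$, and $F_2$ is within a factor $e^2$ of $N\ell(\theta)/n$.

The matrix $R(I-R)$ has norm at most $1/4$, and $F_1$ is centered Gaussian with variance at most $F_2$. So, outside an event $\mathcal B$ of probability at most $Ce^{-cN}$,
$$
N_t/2\le-F_0\le2N_t,\qquad F_1^2\le F_2N_t .
$$
Both roots then satisfy $N_t/16\le F_2\alpha_\pm^2\le4N_t$, and hence $c\le\alpha_\pm^2\ell(\theta)/n\le C$.

Bound $e_{n-1}(B)$ by $\det(I+B)$ in (3), and apply (4) with $x=1$. By (5), $\mathbb EW\le N_t+2$ in this case. The form $W$ is nonnegative, so Cauchy–Schwarz and Lemma 2 give
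$$
\mathbb P\Big(|\log\kappa T|\le1,\ \frac{\chi^2\ell(\theta)}{n\mathsf L(\theta)}\notin[c,C]\Big)\le2\sup_t\mathbb E[W1_{\mathcal B}]\le C(N+1)e^{-cN}.
$$
Combining this with the tail bounds for $T$ and $\chi^2$, there is a universal $C_*\ge1$ such that $C_*^{-1}\le\mathsf L(\theta)/\ell(\theta)\le C_*$ with probability at least $1-Ce^{-cN}$.

Apply this estimate and (i) on a $1/(4C_*)$-net of the $\ell$-unit sphere of the subspace. The net has bounded size. The norm of a symmetric form is at most twice its largest absolute value on the net. Thus $\mathsf L\le2C_*\ell$ and $|\widehat{\mathsf L}-\mathsf L|\le4sC_*\ell$ on the subspace. The triangle inequality for $\sqrt{\mathsf L}$ then gives $\mathsf L\ge\ell/(4C_*)$ there.

Taking $s=\epsilon/(16C_*^2)$ yields $|\widehat{\mathsf L}-\mathsf L|\le\epsilon\mathsf L$. By symmetry of the forms, this is equivalent to the bilinear bound. ∎

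### B.3 Proofs of the Upper Bounds

**Theorem 1.** An error at margin $\gamma$ requires $|\log(\widehat{\mathsf L}(\theta_q)/\mathsf L(\theta_q))|>\gamma/2$ for some $q\in\{0,1\}$. Lemma 5(i) bounds the probability of this by $8e^{-N\gamma^2/216}$. If some $\theta_q=0$, the detector is almost surely correct.

**Remark 2.** Apply Lemma 5(ii) to $L_1-L_0=\mathsf L(\theta_1-\theta_0,\theta_1+\theta_0)$. Use $\mathsf L(\theta_1-\theta_0)\le2(E_0+E_1)$ and $\mathsf L(\theta_1+\theta_0)\le2(L_0+L_1)$.

**Theorem 3.** Take $\epsilon^2=C\log((Q+1)/\delta)/N\le1/36$. With probability at least $1-\delta$, Lemma 5(ii) holds on the span of every triple of the $\theta_q$.

Let $*$ be an index minimizing $L_q$, and put
$$
d_q=\theta_q-\theta_*,\qquad d=\sum_q\hat w_qd_q,\qquad s=\sum_q\hat w_q\mathsf L(d_q).
$$
The derivative of (2) at $\hat w$ toward the vertex $*$ is nonnegative. This says
$$
2\widehat{\mathsf L}(\theta_*,d)+\widehat{\mathsf L}(d)\le-\tfrac12\sum_q\hat w_q\widehat{\mathsf L}(d_q)\le-\tfrac{1-\epsilon}2s .
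$$
Expanding $d$ and applying Jensen's inequality gives
$$
|(\widehat{\mathsf L}-\mathsf L)(\theta_*,d)|\le\epsilon\sqrt{L_*s},\qquad |(\widehat{\mathsf L}-\mathsf L)(d)|\le\epsilon s .
$$
Therefore
$$
L(\hat\beta_{\rm ens})-L_*=2\mathsf L(\theta_*,d)+\mathsf L(d)\le2\epsilon\sqrt{L_*s}-s/4\le4\epsilon^2L_* .\qquad∎
$$

### B.4 Geometry of the Null Space

**Lemma 6.** With $C_1=2\cdot10^6$, for every $r>0$,
$$
\mathbb P(\tau/\nu<nr^2/C_1)\le4\,\mathbb P(\Xi_r\le n),\qquad \mathbb P(\tau/\nu>C_1nr^2)\le4\,\mathbb P(\Xi_r\ge n).
$$

*Proof.* Apply (1) with $\theta=(\Sigma^{1/2}u,0)$ for an independent $u\sim\mathcal N(0,I_p)$. Given $X$, the variables $\mathsf L(\theta)$, $\|a(\theta)\|^2$ and $\chi^2$ are Gaussian quadratic forms with means $\tau$, $\nu$ and $n+1$. By Lemma 2, with conditional probability at least $1/4$, $T^2$ is within a factor $10^6$ of $(n+1)\nu/\tau$. ∎

**Lemma 7.** There is a universal $c_0>0$ such that the following hold for $n\ge C$.

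(a) If $N+1\le c_0n$, there is a deterministic integer $m\le(p-n)\wedge C(N+1)$ such that $\sum_{j\le m}\mu_j(\Pi)\ge\tau/2$ with probability at least $0.99$.

(b) If $N+1>c_0n$, then $\tau\le Cn\kappa$ and $\operatorname{Tr}(H\Sigma^{-1})\le C(p-n)/\kappa$ with probability at least $0.99$.

*Proof of (a).* Let $l=\lceil30000(N+1)\rceil$ and $m=Al$, where $A\ge12$ is a large universal integer. Choose $c_0$ so that $m\le n$. If $p-n\le m$, replace $m$ by $p-n=\operatorname{rank}\Pi$, and the claim is immediate.

Otherwise, define $r<\kappa$ by $\mathbb E\Xi_r=n+l$. Then
$$
\operatorname{Var}\Xi_r\le\sum_j\pi_j(r)(1-\pi_j(\kappa))\le N+l\le2l .
$$
Chebyshev's inequality gives $\mathbb P(\Xi_r\le n+1)\le8/l$.

We claim that $\mathbb P(\tau\le\epsilon nr)\le1/200$ for $\epsilon=(1600C_1)^{-1/2}$. Suppose not. Add one independent row, and denote the new traces by $\tau^+$ and $\nu^+$. Let $\tau_i$ be the value of $\tau$ for this enlarged sample with row $i$ removed. Let $D_i$ be the squared distance of row $i$ from the span of the others. Then
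$$
\nu^+=\sum_iD_i^{-1},\qquad \tau^+\le\tau_i,\qquad \mathbb E[D_i\mid\text{other rows}]=\tau_i .
$$
Each event $\{\tau_i\le\epsilon nr,\ D_i\le2\epsilon nr\}$ has probability at least $1/400$. So, with probability at least $1/800$, at least $(n+1)/800$ of these events occur. In that case
$$
\tau^+/\nu^+\le1600\epsilon^2nr^2<(n+1)r^2/C_1 .
$$
Lemma 6 with $n+1$ rows bounds the probability of this by $32/l<1/800$, a contradiction.

Next let $k=\#\{j:\lambda_j>r\}$, and abbreviate $\pi_j=\pi_j(r)$. For $j\le k$ we have $1-\pi_j\le2\pi_j(1-\pi_j)$, so $k\le n+5l$. For $j>k$ we have $\lambda_j\le4r\pi_j(1-\pi_j)$, so $\sum_{j>n+5l}\lambda_j\le8rl$.

Add $m$ independent rows to $X$, giving $H'$ and $\tau'$. Lemma 3 gives $\mathbb E\tau'\le32nr/A$. For large $A$, therefore, $\tau'\le\epsilon nr/2\le\tau/2$ with probability at least $0.99$. Finally, $H'-H$ is an orthogonal projection of rank $m$, and $\operatorname{Tr}((H'-H)\Pi)=\tau-\tau'$. Ky Fan's inequality proves (a).

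*Proof of (b).* Here $N\ge c_0n/2$ is large. Write $\pi_j=\pi_j(\kappa)$. The sums $\sum_{j\le n}(1-\pi_j)$ and $\sum_{j>n}\pi_j$ are equal, and their total is at least $N$. Hence
$$
\sum_{j\ge n+2}\lambda_j\ge\kappa(N/2-1)\ge\kappa N/4 .
$$
The squared distance of one row of $X$ from the span of the others is, conditionally, a Gaussian quadratic form. Its matrix differs from $\Sigma$ by rank $n-1$. Interlacing and Lemma 2 give $\mathbb E\nu\le12n/(\kappa N)\le C/\kappa$.

By Lemma 6 and (6), $\tau\le Cn\kappa^2\nu$ except with probability $4e^{-N/3}$. Also,
$$
\operatorname{Tr}(H\Sigma^{-1})\le\|X\Sigma^{-1/2}\|^2\nu\le9p\nu
$$
except with probability $e^{-p/2}$. Since $p-n\ge N$, we have $p\le C(p-n)$. Markov's inequality for $\nu$ completes the proof. ∎

### B.5 Proofs of the Lower Bounds

**Reduction to noiseless data.** We construct priors on $(\beta,v_0,\dots,v_Q)$ that are independent of $X$. We may allow $v_0\ne0$, since subtracting $v_0$ from all these vectors gives an equivalent problem. For $\sigma=0$, the observations are equivalent to $(X,H\beta,(v_q)_q)$, and $L_q=\|\beta-v_q\|_\Pi^2$. These errors are almost surely positive under our priors.

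For $\sigma>0$, translate so that $v_0=0$ and multiply all vectors by $s\to\infty$. The noisy observations can be simulated from the noiseless ones. Moreover, $L_q/s^2\to\|\beta-v_q\|_\Pi^2$ almost surely, independently of the procedure, and $L(b)\ge\|b-s\beta\|_\Sigma^2$. The noiseless bounds therefore persist with an arbitrarily small loss in constants.

For Remark 1, give source $q$ the coefficient $sv_q$ and Gaussian covariates with covariance $\Sigma^{(q)}=\lambda_1I+sv_qv_q^\top$. Its sample size $n_q<p$ and noise level are arbitrary and fixed. Then $\|\Sigma(\Sigma^{(q)})^{-1}\|\le1$, and the source data can be simulated from $v_q$.

As $s\to\infty$, the source rows align with $v_q$, while the inverse source Gram matrix stays bounded. So the source MNI divided by $s$ converges to $v_q$. The realized and noise-averaged errors, divided by $s^2$, both converge to $\|\beta-v_q\|_\Pi^2$. The same reduction applies.

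**The two priors.** From now on $\sigma=0$. Let $M=\lfloor(Q+1)/2\rfloor\ge Q/2$ and $0<\eta\le1/2$. Draw independently $u\sim\mathcal N(0,I_p)$, a uniform sign $\zeta$, a uniform index $J\le M$, and vectors $d_1,\dots,d_M$ specified below. Put $d=\zeta d_J$. We condition on a design satisfying Lemma 7.

*Case (a).* Let $d_i\sim\mathcal N(0,I_p)$. The prior $\mathbb P_0$ sets $\beta=u$. Let $P$ project onto the top $m$ eigenvectors of $\Pi$, so that $HP=0$. For the analysis, define an auxiliary law $\mathbb P_1$ by
$$
\beta=Hu+U+\eta Pd,\qquad U=(I-H-P)u+\sqrt{1-\eta^2}\,Pu .
$$
By Lemma 4 and convexity in $\zeta$, the laws of $((d_i)_i,\beta)$ satisfy
$$
\chi^2(\mathbb P_1\|\mathbb P_0)\le\frac{(1-\eta^2)^{-m}-1}M\le\frac{e^{C\eta^2(N+1)}-1}M .\tag{7}
$$
Under $\mathbb P_1$, the triple $(\zeta,J,U)$ is independent of the observations. By Lemma 2, with probability at least $0.8$,
$$
\|Pd\|_\Pi^2\ge\tau/200,\qquad \|d\|_\Pi^2\le100\tau .\tag{8}
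$$

*Case (b).* Let $d_i\sim\mathcal N(0,D)$ with $D=\frac{n\kappa}{p-n}\Sigma^{-1}$. The prior sets $\beta=u+\eta d$, and we put $U=(I-H)u$. Lemma 7 gives $\operatorname{Tr}(HD)\le Cn$.

The matrix $\Sigma^{1/2}(I-H)\Sigma^{-1/2}$ is idempotent of rank $p-n$, so its nonzero singular values are at least one. A chi-squared tail bound gives
$$
\mathbb P\big(\|d\|_\Pi^2<n\kappa/2\big)\le e^{-(p-n)/16}\le e^{-N/16}.\tag{9}
$$

In both cases, $U$ is centered Gaussian, independent of the observations and of $(\zeta,J)$, and $\mathbb E\|U\|_\Sigma^2\le\tau$. So, for any linear functional $f$ chosen independently of $U$,
$$
\mathbb P\big(f(U)\ge0,\ \|U\|_\Sigma^2\le4\tau\big)\ge1/4 .\tag{10}
$$

**Proof of Theorem 1.** Here $M=1$, and the candidates are $\pm d_1$. Their errors differ by $4\langle\beta,d_1\rangle_\Pi$. If $\beta=u$, this difference is nonzero and conditionally symmetric given the observations. This proves $\mathcal E(0)\ge1/2$.

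For $\gamma>0$, use $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$. It shows that choosing $-d$ is an error at margin $\gamma$ whenever
$$
4\langle\beta,d\rangle_\Pi>\gamma\big(\|\beta\|_\Pi^2+\|d\|_\Pi^2\big).\tag{11}
$$
Take $\eta=C\gamma$ with $C$ large.

In case (a), work under $\mathbb P_1$. The detector chooses $-d$ with probability $1/2$, independently of (8). On (8) and the event in (10) with $f(U)=\langle U,d\rangle_\Pi$,
$$
\langle\beta,d\rangle_\Pi\ge\eta\tau/200,\qquad \|\beta\|_\Pi^2+\|d\|_\Pi^2\le C\tau .
$$
Thus (11) holds, and $\mathbb P_1(\text{error})\ge0.1$. Cauchy–Schwarz and (7) give $\mathbb P_0(\text{error})\ge0.01\,e^{-C\gamma^2(N+1)}$.

In case (b), with probability at least $1/2$ we have $\|Hd\|^2\le Cn$ and $\|d\|_\Pi^2\ge n\kappa/2\ge c\tau$. Given $d_1$, recovering $\zeta$ from $H\beta$ is a Gaussian shift test. Its error probability is at least $\Phi(-\eta\|Hd\|)\ge ce^{-C\gamma^2n}$, where $\Phi$ is the standard normal distribution function. On the event in (10) with the same $f$,
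$$
\langle\beta,d\rangle_\Pi\ge\eta\|d\|_\Pi^2,\qquad \|\beta\|_\Pi^2\le C\|d\|_\Pi^2 ,
$$
so (11) holds. Since $n\le CN$ in this case, the bound follows. ∎

**Proof of Theorem 2.** Take
$$
\eta^2=c_1\Big(1\wedge\frac{\log(Q+1)}{N+1}\Big)
$$
with $c_1$ small. Bernoulli's inequality gives
$$
\frac{e^{C\eta^2(N+1)}-1}M\le\frac{(Q+1)^{Cc_1}-1}{Q/2}\le2Cc_1 .\tag{12}
$$
Choose $c_1$ so that this $\chi^2$ bound implies total variation at most $0.01$.

*Case (a).* Use the candidates $\pm\eta'd_i$ with $\eta'=\eta/20000$, repeating one if necessary. Work under $\mathbb P_1$. Put $b'=\hat b-H\beta$, and let $L_*$ be the error of the candidate $\eta'd$. Then
$$
L(\hat b)-L_*=\|U+\eta Pd-b'\|_\Sigma^2-\|U+\eta Pd-\eta'd\|_\Pi^2 ,
$$
which is affine in $U$. By symmetry of $\zeta$, with conditional probability at least $1/2$ we have $\|\eta Pd-b'\|_\Sigma^2\ge\eta^2\|Pd\|_\Pi^2$. On this event and (8), the term not involving $U$ is at least
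$$
2\eta\eta'\|Pd\|_\Pi^2-\eta'^2\|d\|_\Pi^2\ge\eta\eta'\tau/200 .
$$
Apply (10) to the linear term. With $\mathbb P_1$-probability at least $0.1$, we obtain $L(\hat b)-L_*\ge c\eta^2\tau$ and $L_*\le C\tau$. By (7) and (12),
$$
\mathbb P_0\big(L(\hat b)>(1+c\eta^2)\min_qL_q\big)\ge0.09 .
$$

*Case (b).* Here $N$ is large. By using fewer distinct sources, we may assume $\log(Q+1)\le N/64$, which changes only constants. Use the candidates $\pm\eta d_i$, again with repetition if necessary.

Apply Lemma 4 with $Y=H\beta$, viewed in the row space of $X$. We have
$$
\Gamma=\det(I+\eta^2HDH)\le e^{C\eta^2n}\le e^{C\eta^2(N+1)}.
$$
By (12), given either value of $\zeta$, the observations are within total variation $0.01$ of the same law. So $\zeta$ cannot be guessed with probability above $0.51$.

By (9) and a union bound, the $2M$ fitted candidates are pairwise at least $\eta\sqrt{n\kappa}$ apart in $\Sigma$-norm, with probability at least $0.99$. Let $\hat\beta_*$ be the one fitted from $\eta d$. If $\hat b$ is within half this distance of $\hat\beta_*$, the nearest fitted candidate reveals $\zeta$. Therefore
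$$
\|\hat b-\hat\beta_*\|_\Sigma^2\ge\eta^2n\kappa/4
$$
with probability at least $0.48$.

Since $\beta-\hat\beta_*=U$,
$$
L(\hat b)-L(\hat\beta_*)=\|\hat b-\hat\beta_*\|_\Sigma^2-2\langle\hat b-\hat\beta_*,U\rangle_\Sigma .
$$
By (10) and $\tau\le Cn\kappa$, we obtain $L(\hat b)>(1+c\eta^2)\min_qL_q$ with probability at least $0.12$.

In both cases, removing the conditioning on $X$ leaves probability above $0.08$ under the prior. Hence some fixed parameter has the claimed failure probability. Finally, $\eta^2\asymp1\wedge\log(Q+1)/N$. ∎

### B.6 Proof of Proposition 1

Let $x=1/(1+\sqrt Q)$ and $v_q=(1-t_q)\beta$, where $t_1=x/2$ and $t_2=\dots=t_Q=1/2$. On the full sample and on every training fold, the error vector of source $q$ is $t_q$ times that of the target-only MNI. So both its true loss and its CV loss are $t_q^2$ times the corresponding target-only loss, which is almost surely positive.

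Every source is therefore informative and is retained, with weight proportional to $t_q^{-2}$. The error vector of WTM equals that of $\hat\beta_1$ multiplied by
$$
\frac{\sum_qt_q^{-1}}{t_1\sum_qt_q^{-2}}=\frac{1+(Q-1)x}{1+(Q-1)x^2}=\frac{1+\sqrt Q}2 .
$$
Squaring proves the claim. ∎
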